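# A Two-Thirds Law for Social Imitation in Two-Armed Bandits: Safe Leaders on Sparse Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the worst-case group regret of $M$ agents that play a two-armed Bernoulli bandit, with means in $[1/4,3/4]$, for $T$ rounds in the leader–follower model of Landgren, Srivastava, and Leonard. On sparse graphs, the guarantee for their UCB-Partition algorithm is nearly linear in $M$. We call a leader safe if, like a UCB leader, it keeps regret $O(\sqrt{T\ln T})$ whatever the other agents do. For every connected bounded-degree graph and $T\ge M^3$, we show that the best group regret attainable with safe leaders is $M^{2/3}\sqrt T$, up to logarithmic factors. We then show that unmodified UCB-Partition can reach the same exponent. For fixed $\varepsilon\in(0,1/2]$, large $M$, and $(\ln M)^{200/\varepsilon}\le\ln T\le M^{\varepsilon/100}$, we construct a network of maximum degree at most $M^{\varepsilon}$ on which its regret is at most $M^{2/3+\varepsilon}\sqrt T$. No network with this degree bound brings it below $M^{2/3-\varepsilon}\sqrt T$.**

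## I. Introduction

A group that faces a common uncertain choice can learn faster than any one member, provided that what one member learns reaches the others. The multiarmed bandit (MAB) problem makes this gain measurable. A decision-maker repeatedly selects an arm with unknown mean reward, and its regret is the expected reward lost relative to the best arm. Lai and Robbins [1] identified the smallest possible asymptotic regret, and the Upper Confidence Bound (UCB) policy of Auer *et al.* [2] has logarithmic regret at every horizon.

When agents can exchange messages, a network can perform essentially as well as a fusion center [3–6]. For two arms, $M$ agents, and a long horizon $T$, the worst-case group regret is then $\sqrt{MT}$ up to logarithmic factors [5, 6].

Less is known when agents see only their neighbors' choices and rewards. Kolla *et al.* [7] let a dominating set of leaders run UCB while the other agents copy them. Landgren, Srivastava, and Leonard [8] allowed copying along paths, which gives the UCB-Partition algorithm. On a graph of maximum degree $d$, the leading terms in both analyses are at least $M/(d+1)$ times the single-agent bound. The resulting worst-case guarantee is no better than order $M\sqrt{T\ln T/d}$. The authors of [8] ask for a tight graph-dependent lower bound and leave the best number of leaders open.

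We address these questions for the worst-case regret of two-armed Bernoulli bandits with means in $[1/4,3/4]$. We consider *safe* leaders, whose own regret guarantee does not rely on the other agents.

- Theorem 1 gives a lower bound of $(M/d)^{2/3}\sqrt T$, up to logarithmic factors, for every graph and partition.
- Theorem 2 gives an upper bound of order $M^{2/3}\sqrt{T\ln T}$ on every connected graph when $T\ge M^3$. It uses purpose-built safe leaders.
- Theorem 3, the main construction, shows that ordinary UCB leaders come arbitrarily close to the exponent $2/3$. It uses a specially built graph of degree at most $M^\varepsilon$ and a range of superpolynomial horizons.

A UCB leader averages only the rewards in its own neighborhood, so Theorem 3 needs another route for information. That route is the exploration bonus. When the gap between the arms is small, the bonus pushes a leader toward the arm its neighbors have played less. A slight bias among the neighbors is thereby reversed and multiplied by about $\sqrt{\ln T}$. A hierarchy of leaders linked by imitators repeats this step and pools evidence from far beyond any neighborhood.

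The closest earlier lower bound is the asymptotic bound of [7] for non-altruistic, individually consistent policies. One half of Theorem 1 is a finite-horizon version of its neighborhood argument. The robustness of UCB to neighbors' behavior appears in [7, 9], and free riding on another agent's exploration is studied in [10]. Theorem 2 borrows the idea of encoding statistics in arm choices from the collision literature [11]. The tendency of UCB to balance nearly equal arms is analyzed in [12], and repeated amplification of a small bias is classical in circuit complexity [13]. We are not aware of an earlier use of UCB leaders as such amplifiers.

Section II states the model and proves the lower bound. Section III gives the two constructions. Section IV draws consequences for leader selection, and Section V concludes.

## II. Background and Problem Formulation

### A. Two-Armed MAB Problem with Leaders and Followers

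The arms are labeled $+1$ and $-1$. An *instance* is a pair of Bernoulli means $m_+,m_-\in[1/4,3/4]$, with gap $\Delta=|m_+-m_-|$. Rewards are independent across agents, arms, and rounds. The agents are the vertices of a connected graph $\mathcal G$ of maximum degree $d$, and $\mathcal N[\ell]$ denotes agent $\ell$ together with its neighbors.

As in [8], a *realization* is a spanning forest of $\mathcal G$ whose roots are the leaders. A follower plays a uniformly random arm in round 1. Afterwards it repeats the arm that its parent played in the previous round. Its regret is therefore at most its leader's regret plus its depth. A leader $\ell$ observes the arms and rewards of $\mathcal N[\ell]$.

In UCB-Partition, a leader first plays each arm once. After round $t\ge2$ it selects an arm maximizing
$$Q_i(t)=\bar\mu_i(t)+\sqrt{2\ln t/\bar n_i(t)},$$
where $\bar n_i(t)$ and $\bar\mu_i(t)$ are the number and mean of the samples of arm $i$ in $\mathcal N[\ell]$. We take the initial order and all tie-breaks to be uniformly random, so the algorithm treats the two labels symmetrically.

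We write $R^*$ for the supremum over instances of the total expected cumulative regret of the $M$ agents in $T$ rounds. The letters $c,C$ denote positive absolute constants whose values may change. We use Pinsker's inequality, the chain rule for the Kullback–Leibler divergence, and
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le6(x-y)^2,\qquad x,y\in[1/4,3/4].\tag{1}$$

### B. Safe Leaders

A leader's policy is *$B$-safe* if its own expected regret is at most $B$ on every instance, however the other agents choose their arms. Their choices may depend on the instance, the past, and extra randomness, but not on current or future rewards.

**Lemma 1.** *Whatever the other agents do, a UCB leader plays the worse arm at most $8\ln T/\Delta^2+d+2$ times in expectation. Hence it is $B$-safe with $B=\sqrt{8T\ln T}+d+1$.*

*Proof.* We follow [2]. The observed rewards of an arm, listed in order, are i.i.d. Suppose the leader selects the worse arm after round $t$, having seen more than $8\ln T/\Delta^2$ samples of it. Then the better arm is underestimated, or the worse arm is overestimated, by at least its bonus. By Hoeffding's inequality and a union bound over sample sizes, this has probability at most $2(d+1)t^{-3}$. Summing over $t\ge2$ proves the first claim. The second follows because the regret is also at most $\Delta T$. □

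### C. Lower Bound on Worst-Case Regret

**Theorem 1.** *For any graph and any realization with $L$ leaders, each $B$-safe with $B\le T/64$,*
$$R^*\ge\max\left\{\frac M{16}\sqrt{\frac T{L(d+1)}},\ \frac{LT}{384(d+1)B}\right\}\ge\frac1{47}\left(\frac{M^2T^2}{(d+1)^2B}\right)^{1/3}.\tag{2}$$

*Proof.* For the first term, compare the instance with means $1/2\pm\Delta/2$ and the instance with these means exchanged, where $\Delta=1/(4\sqrt{L(d+1)T})$. Only the rewards of at most $L(d+1)$ agents influence any choice. By (1), the two laws of the whole array of choices have divergence at most $3/8$, and hence total variation distance at most $1/2$. For each agent and round, the two error probabilities thus sum to at least $1/2$. This gives $R^*\ge MT\Delta/4$.

For the second term, put $\Delta=16B/T\le1/4$, and let $\mathbb P$ correspond to $(m_+,m_-)=(1/2,1/2-\Delta)$. Fix a leader $\ell$. Obtain $\mathbb P'$ by raising the mean of arm $-1$ to $1/2+\Delta$ for the agents in $\mathcal N[\ell]$ only. From the viewpoint of $\ell$, this is the instance $(1/2,1/2+\Delta)$, with the other agents using simulated rewards outside $\mathcal N[\ell]$. Safety therefore applies under both laws.

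The event that $\ell$ plays $-1$ more than $T/2$ times has $\mathbb P$-probability at most $2B/(\Delta T)=1/8$ and $\mathbb P'$-probability at least $7/8$. Pinsker's inequality and (1) give
$$24\Delta^2\,\mathbb E[\bar n_-^\ell(T)]\ge 2(3/4)^2>1.$$
Each agent lies in at most $d+1$ neighborhoods. Summing over leaders yields $R^*\ge L/(24(d+1)\Delta)$.

Finally, $\max\{x,y\}\ge(x^2y)^{1/3}$ gives the last inequality. □

## III. Partitions that Attain the Exponent

### A. Designed Leaders on an Arbitrary Graph

In this subsection the leaders know $T$ and their assigned roles.

**Theorem 2.** *For every connected graph with $M\ge2$ and every $T\ge M^3$, there are a realization and $C\sqrt{T\ln T}$-safe leader policies with $R^*\le CM^{2/3}\sqrt{T\ln T}$.*

*Proof.* Root a spanning tree, put $n=\lfloor M^{2/3}\rfloor$, and let $\ell_0$ be a lowest vertex with at least $n$ proper descendants. Each of its child subtrees has at most $n$ vertices, so some of them have total size $K\in[n,2n)$. Their vertices become leaders without followers, called *explorers*. The vertex $\ell_0$ is also a leader, and all remaining agents imitate along the tree toward it.

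Phase $j=0,1,\dots$ consists of $2^j$ pairs of sampling rounds, followed by $K\lceil C\ln T\rceil$ reporting rounds. In each pair, an explorer plays $+1$ and then $-1$, and adds the difference of the rewards to a running sum $X$. If $|X|>4\sqrt{p\ln T}$ after $p$ pairs in total, it *commits*: it plays $\operatorname{sign}X$ in all later sampling rounds and fixes $X$ at $T\operatorname{sign}X$. In the reporting rounds the explorers take turns, children before parents. Each uses its arms as bits to spell out the sum of $X$ over its subtree.

The leader $\ell_0$ plays the sign of the most recently reported total, using $+1$ initially and at ties. It also watches one adjacent explorer and recomputes that explorer's statistic. If the statistic calls for commitment, $\ell_0$ commits permanently to the same arm. If the explorer departs from its sampling schedule before then, $\ell_0$ starts single-agent UCB afresh.

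By Hoeffding's inequality, except with probability $2T^{-7}$, a given explorer's test never selects the worse arm and stops within $64\ln T/\Delta^2+1$ pairs. Together with Lemma 1, this shows that every leader makes at most $C\ln T/\Delta^2$ expected mistakes in sampling rounds, whatever the others do. There are at most $CK\ln^2T\le C\sqrt T$ reporting rounds. All leaders are therefore $C\sqrt{T\ln T}$-safe.

Now let everyone follow the protocol, and suppose $+1$ is better; the other case is the same. Unless some explorer commits wrongly, the total reported before phase $j$ is at least the sum of the $K(2^j-1)$ independent differences that would have been obtained without commitment. The expected number of mistakes of $\ell_0$ in sampling rounds is thus at most
$$1+\sum_{j\ge0}2^{j+1}e^{-K(2^j-1)\Delta^2/2}\le C\left(1+\frac1{K\Delta^2}\right).$$
Its regret is at most $C\sqrt{T/K}+CK\ln^2T$. Hence
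$$R^*\le CK\sqrt{T\ln T}+CM\left(\sqrt{T/K}+K\ln^2T+M\right),$$
and $T\ge M^3$ gives the claim. □

### B. A Hierarchy of UCB Leaders

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$. Let $M\ge M_0(\varepsilon)$ and $(\ln M)^{200/\varepsilon}\le\ln T\le M^{\varepsilon/100}$. There are a connected graph on $M$ vertices with $d\le M^\varepsilon$ and a realization, both depending on $M$ and $T$, for which UCB-Partition satisfies*
$$R^*\le M^{2/3+\varepsilon}\sqrt T.$$
*For every graph with $d\le M^\varepsilon$ and every realization, UCB-Partition satisfies $R^*\ge M^{2/3-\varepsilon}\sqrt T$.*

The lower bound follows from Lemma 1 and Theorem 1. The rest of this section proves the upper bound, with all inequalities understood for $M\ge M_0(\varepsilon)$. Set
$$s=\ln T,\qquad r=\lceil\ln M\rceil,\qquad k=\lceil sr^{30}\rceil,\qquad b=\lfloor M^\varepsilon/(2k)\rfloor,\qquad D=kb.$$
Let $H$ be the largest odd integer with $Dk^{H-1}\le M^{2/3}$. Since $k/s\le s^{\varepsilon/5}$ and $k^H\le M$, we have
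$$s\ge r^{100},\quad k\le M^{\varepsilon/50},\quad \tfrac13M^\varepsilon\le D\le\tfrac12M^\varepsilon,\quad3\le H\le r,\quad\Lambda:=(k/s)^{H/2}\le M^{\varepsilon/10}.\tag{3}$$

The network has four kinds of agents.

1. The *leaders* are indexed by a complete $k$-ary tree, with leaves at level $0$ and root at level $H$. No two leaders are adjacent in $\mathcal G$.
2. Each leader has one adjacent follower, its *relay*.
3. Each non-root leader has $b$ *messengers*. They imitate its relay, and are adjacent to that relay and to the parent leader.
4. All remaining agents form a balanced binary tree of followers below the root's relay.

A leader at level $h\ge1$ thus observes itself, its relay, and $D$ incoming messengers. The graph is connected and has maximum degree $D+1$.

Information passes only upward between leaders. The number $S_h$ of agents whose rewards can affect a level-$h$ leader satisfies $S_0=2$ and $S_h=2+D+kS_{h-1}$. Hence $S_h\le CDk^{h-1}$ for $h\ge1$.

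### C. Definitions and Notation

If $\Delta\sqrt T\le1/M$, the group regret is at most $\sqrt T$. If $\Delta\sqrt T\ge M$, Lemma 1 bounds it by $9s\sqrt T$. We may therefore assume that $+1$ is the better arm and
$$1/M\le\Delta\sqrt T\le M.$$

Let $\sigma_h(t)\in\{\pm1\}$ be the arm that a level-$h$ leader selects after round $t$. Its messengers play this arm in round $t+3$. For a leader at level $h\ge1$, let $\xi_j(u)$ be the average arm played in round $u$ by the messengers of its $j$th child. Define the imbalance
$$z(t)=\frac1{kt}\sum_{j=1}^k\sum_{u\le t}\xi_j(u).$$
The processes $\xi_1,\dots,\xi_k$ are i.i.d. Let $\mathbf a$ be the array of arms played by the incoming messengers. It is independent of the potential rewards of all agents in the leader's neighborhood.

Put $m=(m_++m_-)/2$ and $\varsigma=\sqrt{m(1-m)}$, and define
$$g=\frac2{3\varsigma}\sqrt{\frac{2s}\pi},\qquad\theta_h(t)=g^{h-1}\frac{\Delta\sqrt{Dt}}{\varsigma\sqrt{2\pi}},\qquad T_h=TM^{h-H-3}.$$
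We will show that $g$ is the gain per level and that $\theta_h$, while small, is the bias at level $h$. Note that $\sqrt s\le g\le2\sqrt s$ and $\frac12\Delta\sqrt{Dt}\le\theta_1(t)\le\Delta\sqrt{Dt}$. For $t\in[T_0,T]$ we also have $\ln t=(1+O(r^{-3}))s$ and $\theta_1(t)\ge e^{-r^2}$.

The *history* of a level-$h$ leader up to $t$ consists of the arms and rewards of its $S_h$ agents, the arms of its own messengers, and $\sigma_h(t)$. A function of the history is *odd* if it changes sign when the arm labels are exchanged. The next lemma turns small absolute errors into errors that are small relative to $\theta_h$.

**Lemma 2.** *An odd function $F$ of a level-$h$ history up to $t$ satisfies $|\mathbb EF|\le C\Delta\sqrt{S_ht}\,\|F\|_2$. This is at most $C\Lambda\theta_h(t)\|F\|_2$ for $h\ge1$, and at most $C\theta_1(t)\|F\|_2$ for $h=1$.*

*Proof.* Let $P$ be the law of the history and $P'$ its law with the means exchanged. By symmetry, $F$ has opposite means and equal second moments under these laws. The squared Hellinger distance is at most the divergence, so Cauchy–Schwarz and (1) give
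$$2|\mathbb EF|\le\sum|F|\,(\sqrt P+\sqrt{P'})\,|\sqrt P-\sqrt{P'}|\le2\|F\|_2\sqrt{6\Delta^2S_ht}.\qquad\square$$

Applying the lemma at level $0$ shows that
$$|\mathbb Ez(t)|\le C\Delta\sqrt t\qquad\text{for a leader at level }1.\tag{4}$$

### D. Response of a Single Leader

Fix a leader at level $h\ge1$. Its incoming messengers supply $Dt(1\pm z(t))/2$ samples of arm $\pm1$. Writing $z=z(t)$, define
$$v(t)=\frac{4\varsigma^2}{Dt(1-z^2)},\qquad a(t)=2\sqrt{\frac{\ln t}{Dt}}\left(\frac1{\sqrt{1-z}}-\frac1{\sqrt{1+z}}\right).\tag{5}$$
For these samples, $v$ approximates the variance of the difference of the sample means, and $a$ is the difference of the bonuses. Let $W$ be a standard Brownian motion.

**Lemma 3.** *Let $T_0\le t_1<\dots<t_p\le T$ with $p\le r$. Condition on $\mathbf a$, and suppose all $|z(t_i)|\le1/2$. The law of $(\sigma_h(t_i))_{i\le p}$ is within total variation distance $M^{-\varepsilon/5}$ of the law of*
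$$\big(\operatorname{sign}[\Delta+W(v(t_i))-a(t_i)]\big)_{i\le p}.$$
*If both means in the leader's neighborhood are replaced by $m$, the same holds with $0$ in place of $\Delta$.*

*Proof.* We measure errors at time $t$ in units of $(Dt)^{-1/2}$. For one arm, let the messengers supply $n\ge Dt/4$ samples with centered sum $Z$. Let the leader and relay supply $n'\le2t$ samples with centered sum $Z'$. Then $\mathbb EZ^2\le Dt$, and the martingale property gives $\mathbb EZ'^2\le t$.

Deleting the latter samples changes the sample mean by at most $|Z'|/n+2t|Z|/n^2$, whose expectation is $O(D^{-1/2})$ units. It changes the bonus by $O(\sqrt s/D)$ units.

We use the mean central limit theorem [14]: a sum of i.i.d. centered variables $Y_j$ can be coupled to a centered normal variable of the same variance with mean absolute error at most $\mathbb E|Y_1|^3/\mathbb EY_1^2$. This ratio is at most $1$ here. Apply the coupling independently to each arm in each interval $(t_{i-1},t_i]$, where $t_0=0$, and rescale each one-sample variance to $\varsigma^2$. The added error is $O(r(Dt)^{-1/2}+r\Delta)$ units.

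The resulting Gaussian noise has covariance $v(t_j)$ at times $t_i\le t_j$, so it has the law of $(W(v(t_i)))_i$. Thus $Q_+(t_i)-Q_-(t_i)$ is coupled to $\Delta+W(v(t_i))-a(t_i)$ with mean error $O(D^{-1/2})$ units. In these units the normal density is bounded. By Markov's inequality, each pair of signs differs with probability at most $CD^{-1/4}$. Finally, $CrD^{-1/4}\le M^{-\varepsilon/5}$. □

In particular, when $|z(t)|\le1/2$, the probability $\mathbb P(\sigma_h(t)=1\mid\mathbf a)$ is within $M^{-\varepsilon/5}$ of $\Phi(x)$. Here $\Phi$ is the standard normal distribution function and
$$x=\sqrt{\pi/2}\;\theta_1(t)\sqrt{1-z^2}-\frac{\sqrt{\ln t}}\varsigma\left(\sqrt{1+z}-\sqrt{1-z}\right).\tag{6}$$

For larger imbalances the response is deterministic on a likely event. Put $\zeta=r^{-14}/\sqrt s$. Let $\mathcal A$ be the event that every leader at a level $h\ge1$ satisfies, for all $t\in[T_0,T]$,
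$$|\bar\mu_\pm(t)-m_\pm|\le r/\sqrt{\bar n_\pm(t)}\qquad\text{and}\qquad|z(t)-\mathbb Ez(t)|\le\zeta.$$

**Lemma 4.** *We have $\mathbb P(\mathcal A^c)\le e^{-r^2/10}$. On $\mathcal A$, for $h\ge1$ and $t\in[T_0,T]$:*

*(a) if $z(t)\le-r^{-15}$, then $\sigma_h(t)=1$;*

*(b) if $z(t)\ge r^{-15}$ and $\Delta^2\bar n_-(t)\le r^5$, then $\sigma_h(t)=-1$;*

*(c) if $\Delta^2\bar n_-(t)\ge9s$, then $\sigma_h(t)=1$.*

*Proof.* Fix a leader and an arm. By Hoeffding's maximal inequality, the first condition fails on a given dyadic range of sample sizes with probability at most $2e^{-r^2}$. There are at most $M$ such ranges.

At a fixed time, $|z-\mathbb Ez|>\zeta/2$ has probability at most $2e^{-k\zeta^2/8}\le2e^{-r^2/8}$. It suffices to check a grid of at most $M^2$ times with successive ratios at most $1+1/M$, since $z$ changes by at most $2/M$ between grid points. A union bound proves the probability estimate.

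On $\mathcal A$,
$$Q_\pm(t)=m_\pm+(1+O(r/\sqrt s))\sqrt{2\ln t/\bar n_\pm(t)},$$
where $r/\sqrt s\le r^{-49}$. In case (a), $\bar n_-\ge(1+r^{-15})\bar n_+$, so $Q_+>Q_-$. In case (b), $\bar n_+\ge(1+r^{-15})\bar n_-$, so $Q_--Q_+\ge cr^{-15}\sqrt{s/\bar n_-}-\Delta>0$. In case (c), $Q_-\le m_-+2\sqrt{2s/\bar n_-}<m_+\le Q_+$. □

### E. Amplification through the Hierarchy

A leader responds nonlinearly to its children, whose choices are correlated over time. We therefore control higher odd moments along with the mean.

**Lemma 5.** *Let $1\le h\le H$, $t\in[T_h,T]$, and $\theta_h(t)\le r^{-12}$. Then*
$$\left|(-1)^{h-1}\mathbb E\sigma_h(t)-\theta_h(t)\right|\le hr^{-2}\theta_h(t).\tag{7}$$
*Moreover, for every odd $p\le r$ and $t_1,\dots,t_p\in[T_h,t]$,*
$$\Big|\mathbb E\prod_{i\le p}\sigma_h(t_i)\Big|\le r^3\theta_h(t).\tag{8}$$

*Proof.* We use induction on $h$.

*Level 1.* Lemma 2 gives (8). By (4), $|z(t)|\le2\zeta$ except with probability $e^{-r^2/10}$. When $|z(t)|\le2\zeta$, let $\tilde\sigma$ be the sign of the difference of the messengers' two sample means, with $\operatorname{sign}0=0$. Otherwise put $\tilde\sigma=0$. This statistic is odd.

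When $|z(t)|\le2\zeta$ we have $|a(t)|\le Cr^{-14}\sqrt{v(t)}$. The coupling in Lemma 3 therefore gives $\mathbb P(\sigma_1(t)\ne\tilde\sigma)\le Cr^{-14}$. By Lemma 2, $|\mathbb E(\sigma_1(t)-\tilde\sigma)|\le Cr^{-7}\theta_1(t)$. The Berry–Esseen theorem, applied given $\mathbf a$, yields
$$\mathbb E\tilde\sigma=\theta_1(t)\big(1+O(\theta_1(t)^2+\zeta^2+\Delta+e^{-r^2/10})\big)+O(t^{-1/2}).$$
Since $\theta_1(t)\ge e^{-r^2}$ and $t\ge e^{s/2}$, this proves (7) for $h=1$.

*Inputs to level $h+1$.* Assume the lemma at level $h$, and let $\theta_{h+1}(t)\le r^{-12}$. Repeated times in (8) cancel in pairs, so take $T_{h+1}\le t_1<\dots<t_p\le t$ with $p$ odd, and put $t_0=0$. Let $w_{ij}$ be the average of $\xi_j$ over $(t_{i-1},t_i]$, and let $w_i=k^{-1}\sum_jw_{ij}$.

For fixed $j$, a product of an odd number $q\le r$ of the $w_{ij}$ is an average of products $\xi_j(u_1)\cdots\xi_j(u_q)$. Since $t_1\ge MT_h$, at most a fraction $2r/M$ of these contain a round before $T_h+3$. Lemma 2 bounds their expectations by $C\Lambda\theta_h(t)$, and (8) applies to the rest. Every such product therefore has expectation at most
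$$\alpha:=2r^3\theta_h(t)$$
in absolute value.

The same argument with (7) gives $|\mathbb Ew_i|\le2\theta_h(t)$. If $p=1$ and $t_1=t$, averaging $\sqrt{u/t}$ gives the sharper estimate
$$\left|(-1)^{h-1}\mathbb Ew_1-\tfrac23\theta_h(t)\right|\le\tfrac23\big(hr^{-2}+O(r^{-3})\big)\theta_h(t).\tag{9}$$

*An analytic response function.* Each $z(t_i)$ is a convex combination of $w_1,\dots,w_i$, so we may define
$$\Psi(w)=\mathbb E\prod_{i\le p}\operatorname{sign}U_i,\qquad U_i=W(v(t_i))-a(t_i).$$
This function is odd in $w$. We claim that it extends holomorphically to the complex polydisc $\|w\|_\infty\le\rho:=1/(r\sqrt s)$, with $|\Psi|\le C$ there.

Interpolate $uz(u)$ linearly between the $t_i$. Then $|z|\le\rho$ and $|z'|\le2\rho/u$. On $[t_1,t_p]$, (5) gives
$$v'(u)=-\frac{4\varsigma^2}{Du^2}(1+O(\rho^2)),\qquad|a'(u)|\le C\rho\sqrt{s/D}\,u^{-3/2}.$$
Put $U_{p+1}=0$, $1/t_{p+1}=0$, and $V_i=(4\varsigma^2/D)(1/t_i-1/t_{i+1})$. For real $w$, the differences $U_i-U_{i+1}$ are independent normal variables. Their variances are $V_i(1+O(\rho^2))$ and their means are $O(r^{-1})\sqrt{V_i}$. For $i<p$, this follows by integrating the last display and using $\sqrt x-\sqrt y\le\sqrt{x-y}$. For $i=p$, it follows directly from (5).

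These parameter bounds also hold for complex $w$. Each normal density, continued to the complex parameters, then has $L^1$ norm at most $1+C/r$. The function $\Psi$ is the integral of a fixed function bounded by $1$ against the product of these $p\le r$ densities. This proves the claim.

Write $\Psi=\sum_{q\text{ odd}}\Psi_q$, with $\Psi_q$ homogeneous of degree $q$. There are at most $r^q$ monomials of degree $q$. By Cauchy's estimates, the absolute values of the coefficients of $\Psi_q$ sum to at most
$$C(r/\rho)^q=C(r^2\sqrt s)^q.\tag{10}$$

*Reduction to a polynomial.* Let $f(\mathbf a)$ be the conditional mean of $\prod_i\sigma_{h+1}(t_i)$ when both means in this leader's neighborhood are replaced by $m$. The replacement does not affect $\mathbf a$. By Pinsker's inequality, it changes the expectation of the product by at most $C\Delta\sqrt{Dt}\le C\theta_{h+1}(t)/\sqrt s$.

The function $F=f(\mathbf a)-\sum_{q\le r}\Psi_q(w)$ is odd. If $\|w\|_\infty\le\rho/(4r)$, Lemma 3 and (10) give $|F|\le2M^{-\varepsilon/5}+C4^{-r}$. Since $|\mathbb Ew_i|\le\rho/(8r)$, Hoeffding's inequality shows that this condition fails with probability at most $2re^{-r^{26}/128}$. In all cases, (10) gives $|F|\le e^{r^2}$. Hence $\|F\|_2\le CM^{-\varepsilon/5}$, and Lemma 2 and (3) give
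$$|\mathbb EF|\le CM^{-\varepsilon/10}\theta_{h+1}(t).$$

*The nonlinear terms.* Put $\kappa=r^{-8}/\sqrt s$, so that $\alpha\le\kappa$ and $1/k\le\kappa^2$. Expand a monomial in $w$ of odd degree $q\le r$ as a sum over children. Group the terms by the partition of the $q$ factors that records which factors come from the same child.

By independence, a block of even size $n$ contributes a factor of at most $k^{1-n}\le\kappa^n$. A block of odd size $n$ contributes at most $\alpha k^{1-n}\le\alpha\kappa^{n-1}$. At least one block is odd, and there are at most $r^q$ partitions. The monomial thus has expectation at most $r^q\alpha\kappa^{q-1}$ in absolute value. By (10),
$$\sum_{3\le q\le r}|\mathbb E\Psi_q(w)|\le Cr^3\sqrt s\,\alpha\sum_{q\ge3}r^{-5(q-1)}\le Cr^{-4}\theta_{h+1}(t).$$

*The linear term.* Combining the preceding estimates,
$$\mathbb E\prod_{i\le p}\sigma_{h+1}(t_i)=\Psi_1(\mathbb Ew)+O(r^{-4})\theta_{h+1}(t).$$
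By (10), $|\Psi_1(\mathbb Ew)|\le Cr^2\theta_{h+1}(t)$, which proves (8) at level $h+1$. For $p=1$ and $t_1=t$, (5) gives
$$\Psi_1(w)=-\frac1\varsigma\sqrt{\frac{2\ln t}\pi}\;w.$$
Together with (9) and the definition of $g$, this proves (7) with relative error $hr^{-2}+O(r^{-3})\le(h+1)r^{-2}$. □

We next show that the bias persists once it leaves the linear range. Put
$$t_*=\lfloor r^4/(D\Delta^2)\rfloor,\qquad\beta_h(t)=\min\{\theta_h(t)/2,\ r^{-13}\}.$$
The assumption $\Delta\sqrt T\le M$ implies $t_*\ge T_H$.

**Lemma 6.** *For $1\le h\le H$ and $T_h\le t\le\min\{T,t_*\}$, we have $(-1)^{h-1}\mathbb E\sigma_h(t)\ge\beta_h(t)$. If also $h\ge2$ and $\theta_h(t)>r^{-12}$, then on $\mathcal A$ every level-$h$ leader has*
$$(-1)^hz(t)\ge\beta_{h-1}(t)/4.\tag{11}$$

*Proof.* We use induction on $h$. By Lemma 5, we may assume $\theta_h(t)>r^{-12}$. Note that $\theta_1(t)\le r^2$.

For $h=1$, (4) gives $|z(t)|\le2\zeta$ except with probability $e^{-r^2/10}$. For such $z$, the quantity $x$ in (6) is at least $cr^{-12}$.

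For $h\ge2$, put $\beta=\beta_{h-1}(t)\ge r^{-12}/(4\sqrt s)$. Since $\beta_{h-1}(u)\ge\beta\sqrt{u/t}$ for $u\le t$, the induction hypothesis gives
$$(-1)^h\mathbb Ez(t)\ge\tfrac23\beta-O(1/M)\ge\beta/2.$$
Thus (11) holds whenever $|z-\mathbb Ez|\le\zeta$, and in particular on $\mathcal A$. Both cases in the definition of $\beta$ give $\theta_1(t)\le\sqrt s\,\beta/r$. If (11) holds and $|z|\le1/2$, it follows from (6) that $(-1)^{h-1}x\ge c\sqrt s\,\beta\ge cr^{-12}$. If instead $|z|>1/2$, Lemma 4(a) or (b) gives $\sigma_h(t)=(-1)^{h-1}$ on $\mathcal A$, because $\Delta^2\bar n_-(t)\le2r^4$.

For every $h$ we conclude that
$$(-1)^{h-1}\mathbb E\sigma_h(t)\ge2\Phi(cr^{-12})-1-CM^{-\varepsilon/5}\ge r^{-13}.\qquad\square$$

After time $t_*$, the choices at odd levels stop changing.

**Lemma 7.** *Suppose $t_*<T$. On $\mathcal A$, every leader at an odd level selects $+1$ at all $t\in[t_*,T]$.*

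*Proof.* Put $t_{**}=\lfloor st_*\rfloor$ and $I=[t_*,\min\{T,t_{**}\}]$. We first show by induction that $\sigma_h(t)=(-1)^{h-1}$ on $I$ for all $h\ge1$.

At level 1, (4) gives $|\mathbb Ez(t)|\le Cr^2\sqrt{s/D}\le\zeta$ on $I$. Hence $|z(t)|\le2\zeta$, and
$$Q_+-Q_-\ge\Delta-Cr/\sqrt{Dt}>0.$$

At level $h\ge2$, (11) gives $(-1)^hz(t_*)\ge r^{-13}/4$. By induction, the incoming messengers play $(-1)^h$ from round $t_*+3$ to the end of $I$. Thus $(-1)^hz(t)\ge r^{-15}$ throughout $I$. For odd $h$, apply Lemma 4(a). For even $h$, apply Lemma 4(b), using $\bar n_-(t)\le D(t_*+2)+2t_{**}\le2Dt_*$.

Finally, let $h$ be odd and $t_{**}<t\le T$. We have shown that $z(t_{**})\le2\zeta$, so $\bar n_-(t)\ge Dt_{**}/4\ge9s/\Delta^2$. Lemma 4(c) completes the proof. □

### F. Expected Cumulative Regret of the Hierarchy

*Proof of the upper bound in Theorem 3.* Define $\tau$ by $\theta_{H-1}(\tau)=1$, and recall that $H$ is odd. On $\mathcal A$, (11) and Lemma 4(a) show that the root selects $+1$ whenever $\max\{T_H,\tau\}\le t\le\min\{T,t_*\}$. Lemma 7 covers the times after $t_*$. The root's regret is therefore at most
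$$\Delta(T_H+2)+\Delta\min\{T,\tau\}+\Delta T\,\mathbb P(\mathcal A^c)\le C\sqrt T/M^2+\Delta\sqrt{\tau T}.$$
The maximality of $H$ gives $Dk^{H+1}>M^{2/3}$. By (3),
$$\Delta\sqrt\tau\le\frac C{\sqrt{Ds^{H-2}}}\le\frac{C\Lambda}{\sqrt{Dk^{H-2}}}\le C\Lambda k^{3/2}M^{-1/3}\le CM^{-1/3+\varepsilon/5}.$$

The root's partition has at most $M$ agents and depth $O(\ln M)$, so its total regret is at most $CM^{2/3+\varepsilon/5}\sqrt T$. The other partitions contain at most $S_H\le CM^{2/3}$ agents. By Lemma 1, each of these agents has regret at most $C\sqrt{sT}$. The total is at most $M^{2/3+\varepsilon}\sqrt T$. □

## IV. Illustrations

The following examples are consequences of the theorems.

**Example 1 (*Bounded-Degree Graphs*).** Consider a cycle, a grid, or any other connected graph of bounded degree, with $M$ large and $T\ge M^3$. Require leaders to be safe at the level in Theorem 2. Up to constants depending on $d$, the best attainable $R^*$ lies between $M^{2/3}\sqrt T(\ln T)^{-1/6}$ and $M^{2/3}\sqrt T(\ln T)^{1/2}$. The shape of the graph thus affects the optimum by at most a logarithmic factor.

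**Example 2 (*Number of Leaders*).** In the same setting, suppose a realization achieves $R^*\le AM^{2/3}\sqrt T$. The two terms in (2) force
$$\frac{cM^{2/3}}{A^2(d+1)}\le L\le CA(d+1)M^{2/3}\sqrt{\ln T}.$$
The best number of leaders is therefore $M^{2/3}$, up to logarithmic factors.

**Example 3 (*Partitions of One Network*).** Run UCB-Partition on the network of Theorem 3 with $\varepsilon=0.01$. By (2), any single leader gives $R^*\ge cM^{0.995}\sqrt T$, even a leader of maximum degree. Any dominating set of leaders, as in [7], has $L\ge M/(d+1)$ and gives $R^*\ge M^{0.97}\sqrt T$. On the same graph, the hierarchy gives $R^*\le M^{0.68}\sqrt T$, and no realization goes below $M^{0.65}\sqrt T$.

## V. Final Remarks

For two Bernoulli arms with means in $[1/4,3/4]$, we have shown that safe leaders and imitating followers have optimal worst-case exponent $2/3$ on bounded-degree graphs when $T\ge M^3$. With too few leaders, too few rewards are observed. With too many, the exploration needed to keep each leader safe dominates the regret. Unmodified UCB-Partition comes arbitrarily close to this exponent on suitable sparse networks, because its exploration bonus carries information between partitions.

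Theorem 3 is asymptotic, and its numerical constants are far from practical. Its network depends on the horizon and has growing degree, and the horizon is superpolynomial in $M$. We have not determined whether unmodified UCB leaders can reach the exponent $2/3$ with bounded degree or with a polynomial horizon. The dependence on the number of arms, and the exact dependence on $d$ in dense graphs, also remain open.

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, pp. 4–22, 1985.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," in *Advances in Neural Information Processing Systems*, 2019.

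[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *International Conference on Artificial Intelligence and Statistics*, 2020.

[5] B. Howson, S. Filippi, and C. Pike-Burke, "QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits," arXiv:2410.23867, 2024.

[6] I. Barnea, T. Lancewicki, and Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," in *Advances in Neural Information Processing Systems*, 2025.

[7] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," *IEEE/ACM Transactions on Networking*, 2018; arXiv:1602.08886.

[8] P. Landgren, V. Srivastava, and N. E. Leonard, "Social imitation in cooperative multiarmed bandits: Partition-based algorithms with strictly local information," in *IEEE Conference on Decision and Control*, 2018, pp. 5239–5244.

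[9] L. E. Celis and F. Salehi, "Lean from thy neighbor: Stochastic & adversarial bandits in a network," arXiv:1704.04470, 2017.

[10] C. Jung, S. Kannan, and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," in *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[11] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Advances in Neural Information Processing Systems*, 2019.

[12] A. Kalvit and A. Zeevi, "A closer look at the worst-case behavior of multi-armed bandit algorithms," in *Advances in Neural Information Processing Systems*, 2021.

[13] L. G. Valiant, "Short monotone formulae for the majority function," *Journal of Algorithms*, vol. 5, no. 3, pp. 363–366, 1984.

[14] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Annals of Probability*, vol. 38, no. 4, pp. 1672–1689, 2010.
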